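# On the end of the high-dimensional regime: The shape of optimal regret in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $\ell_p$-balls in $\mathbb R^d$ with $p>2$, the minimax regret $\mathcal V_T$ of online convex optimisation changes rate once, at $T\approx d$. We ask when and how the rate can change for other action sets and norms. Our main result is that all changes are over by time $d$: in every geometry, $\mathcal V_T\asymp\sqrt{T/d}\,\mathcal V_d$ for $T\ge d$. Follow-the-Regularised-Leader with one fixed strongly-convex regulariser is within a factor 23 of optimal at all these horizons. The leading constant settles on the same scale, as $\mathcal V_T/\sqrt T$ approaches its limit with relative error at most $8(d/T)^{1/3}$. Finally, we determine up to constants all the curves $T\mapsto\mathcal V_T$ that occur in dimension $d$. Before time $d$, the regret on a unit ball can alternate many times between linear and square-root growth.

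## 1 Introduction

In Online Convex Optimisation (OCO), a learner picks a point $x_t$ from a convex body $V\subset\mathbb R^d$ and then observes a convex loss $\ell_t$. Its regret after $T$ rounds is $R_T=\sum_{t\le T}\ell_t(x_t)-\min_{u\in V}\sum_{t\le T}\ell_t(u)$. We take the losses to be 1-Lipschitz in a norm $\|\cdot\|$, meaning that their sub-gradients lie in the dual unit ball $G$. We write $\mathcal V_T$ for the minimax regret.

Johnson, Martínez-Rubio, Pike-Burke and Rebeschini [1] study the case where $V$ is the unit ball of $\|\cdot\|_p$ with $p>2$. They distinguish a high-dimensional regime $T<d$, where $\mathcal V_T\asymp T^{1-1/p}$, from a low-dimensional regime $T\ge d$, where $\mathcal V_T\asymp\sqrt{Td^{1-2/p}}$. Their anytime optimal version of Follow-the-Regularised-Leader (FTRL) moves to a strongly-convex regulariser after order $d$ rounds.

In their setting, $d$ is the boundary because two explicit formulas cross there. For a general geometry there are no such formulas. It is known that the regret eventually grows like $\sqrt T$ [2], but this leaves room for further shifts at $T=d^2$ or much later. This leads to our question:

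*In an arbitrary $d$-dimensional geometry, how long can the high-dimensional regime last, and what can the optimal regret look like during it?*

We answer both parts, as summarised in Table 1. The boundary at $T=d$ is the latest possible. The single shift seen on $\ell_p$-balls is one of many possible behaviours.

**Table 1.** Optimal regret on the unit ball of the Lipschitz norm, up to constants.

| | $T<d$ | $T\ge d$ |
|---|---|---|
| $\ell_p$-norm, $p>2$ (see [1]) | $T^{1-1/p}$ | $\sqrt{Td^{1-2/p}}$ |
| Arbitrary norm (this work) | $\sqrt{Ta(T)}$, for any submultiplicative profile $a$ | $\sqrt{Ta(d)}$ |

### 1.1 Contributions

- **Main result.** For every convex body and every norm, $\mathcal V_T\asymp\sqrt{T/d}\,\mathcal V_d$ for all $T\ge d$. One fixed strongly-convex regulariser is anytime optimal throughout this range (Theorem 3.1).
- The martingale type 2 constant of a $d$-dimensional normed space is attained, up to a universal factor, by *martingales with $d$ steps* (Corollary 3.4).
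- The ratio $\mathcal V_T/\sqrt T$ converges in relative error *uniformly over all geometries* as $T/d\to\infty$ (Theorem 4.1).
- We *characterise all minimax regret curves* in dimension $d$, both for general action sets and for unit balls of the Lipschitz norm (Theorem 5.2).

### 1.2 Related works

**Universality of regularisation.** Srebro, Sridharan and Tewari [3], building on Pisier [4], match any power-law bound on $\mathcal V_T$ by mirror descent, up to logarithmic factors. The closest work to ours is by Gatmiry, Schneider and Jegelka [2]. For symmetric sets, they obtain a strongly-convex regulariser with regret $O(\mathrm{Rate}\cdot\sqrt T)$, where Rate is the optimal coefficient as $T\to\infty$. Their result does not identify the horizons at which this bound is optimal, and $\ell_p$-balls show that it can be polynomially sub-optimal. Theorem 3.1 shows that it is optimal from $T=d$ onwards.

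**Continuous-time limits.** Rokhlin [5] identified the limit of the normalised sequential Rademacher complexity of a finite class. This is related to Peng's central limit theorem [6], for which rates in fixed dimension are known [7, 8]. Our concern is how large $T$ must be relative to $d$. We follow Krylov's strategy [7] of smoothing a discrete value function into a supersolution, but replace his convolution in space by a nonlinear operation.

**Few-vector theorems and log-Laplace transforms.** Tomczak-Jaegermann [9] proved that $d$ vectors suffice to compute the type 2 constant of a $d$-dimensional space up to a universal factor. Corollary 3.4 is a martingale counterpart, which we have not found in the literature.

Our smoothing is a log-Laplace transform, as in the entropic barrier [10] and in [11]. We bound its bias by the volume argument for continuous exponential weights [12]. The concavity of $F\mapsto\log\int e^{-F^*}$ that we use is recorded in [13, Section 3], and related uses of the Prékopa–Leindler inequality appear in [14].

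### 1.3 Notation

We write $\|\cdot\|_\star$ for the dual norm, $F^*$ for the Fenchel conjugate, and $h(\theta)=\max_{x\in V}\langle\theta,x\rangle$. The $\epsilon_t$ are independent uniform signs. The symbol $\asymp$ hides universal constants only. Translating $V$ does not change the problem, so we place its centroid at the origin. We do not assume that $V$ is symmetric.

## 2 Preliminaries

In this section, we collect standard facts relating regret to martingales. All filtrations are finitely branching. Call a martingale *admissible* if it has the form $M_T=\sum_{t\le T}(g_t-\mathbb E_{t-1}g_t)$ for an adapted $G$-valued process $(g_t)$. Define
$$A_T=\sup\mathbb E\,h\Big(\sum_{t\le T}\epsilon_tg_t\Big),\qquad B_T=\sup_{M\text{ admissible}}\mathbb E\,h(M_T).$$
The first supremum is over predictable choices $g_t=g_t(\epsilon_1,\dots,\epsilon_{t-1})\in G$, so $A_T$ is the sequential Rademacher complexity. Minimax duality and sequential symmetrisation [15, 16] give
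$$A_T\le\mathcal V_T\le B_T\le2A_T.\tag{1}$$

Let $U_t(\theta)=\sup\mathbb E\,h(\theta+\sum_{s\le t}\epsilon_sg_s)$. These functions are convex, with $U_0=h$ and $U_t(0)=A_t$. Dynamic programming and the subadditivity of $h$ give
$$U_{t+1}(\theta)=\max_{g\in G}\frac{U_t(\theta+g)+U_t(\theta-g)}2,\qquad U_t\le U_{t+s}\le U_t+A_s.\tag{2}$$
In particular, $A_1>0$ is half the diameter of $V$ in $\|\cdot\|$. The next lemma is proved in Appendix A.

**Lemma 2.1.**

1. For $1\le S\le T$, we have $\frac12\sqrt{T/S}\,A_S\le A_T\le2(T/S)A_S$.
2. If $M$ is admissible, $\tau$ is an integrable stopping time and $N\ge1$, then $\mathbb E\,h(M_\tau)\le B_N\,\mathbb E\lceil\tau/N\rceil$.
3. If $V$ is the unit ball of $\|\cdot\|$, then $A_{ST}\le30A_SA_T$.

FTRL plays $x_t\in\arg\min_{x\in V}\{\psi(x)+\eta_t\sum_{s<t}\langle g_s,x\rangle\}$, where $g_s\in\partial\ell_s(x_s)$. If $\psi:V\to[0,D]$ is 1-strongly-convex with respect to $\|\cdot\|$ and $\eta_t=\sqrt{D/t}$, then [1, Section 2.1]
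$$R_T\le2\sqrt{DT}\quad\text{for all }T.\tag{3}$$

## 3 Strong convexity is optimal from time $d$

We can now state the main result.

**Theorem 3.1.** *For every convex body $V\subset\mathbb R^d$ and every norm, there is a 1-strongly-convex regulariser $\psi:V\to[0,D]$ with $D=33A_d^2/d$. FTRL with this regulariser and $\eta_t=\sqrt{D/t}$ satisfies*
$$R_T\le23\,\mathcal V_T\quad\text{for all }T\ge d.$$
*Moreover, for all $T\ge d$,*
$$\tfrac14\sqrt{T/d}\;\mathcal V_d\le\mathcal V_T\le12\sqrt{T/d}\;\mathcal V_d.$$

The threshold cannot be lowered to $o(d)$. On an $\ell_p$-ball with $p>2$, the ratio $\mathcal V_T/\sqrt T$ grows polynomially until $T\approx d$.

### 3.1 Proof intuition

Recursion (2) controls second differences of $U_t$ across steps of unit size. After rescaling, a long game consists of very small steps, so it requires control of second derivatives. We therefore smooth $U_t$, replacing the maximum in $U_t(\theta)=\max_x\{\langle\theta,x\rangle-U_t^*(x)\}$ by a soft maximum.

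This operation preserves the inequality contained in the recursion. It also turns second differences into second derivatives, provided the temperature is at least the regret $\lambda$ of one round. Its bias is then of order $d\lambda$, which is the regret of $d$ rounds. The dimension enters nowhere else.

### 3.2 Smoothing the value function

Let $\mathcal C$ be the class of convex functions $F:\mathbb R^d\to\mathbb R$ such that $F-h$ is non-negative and bounded. For such $F$, the conjugate $F^*$ is bounded and non-positive on $V$, and infinite outside $V$. For $\beta>0$, define
$$\mathcal LF(\theta)=\frac1\beta\log\Big(\frac1{\mathrm{vol}(V)}\int_Ve^{\beta(\langle\theta,x\rangle-F^*(x))}\,dx\Big).$$
This function is smooth and convex. Its Hessian at $\theta$ is $\beta$ times the covariance of the probability measure $\nu_\theta$ whose density is proportional to the integrand.

**Lemma 3.2.** *Let $F,F'\in\mathcal C$ and $g\in\mathbb R^d$.*

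1. *For $\delta\in(0,1)$, we have $(1-\delta)h-\frac d\beta\log\frac1\delta\le\mathcal LF\le F$.*
2. *If $F\le F'\le F+\lambda$ for a constant $\lambda$, then $\mathcal LF\le\mathcal LF'\le\mathcal LF+\lambda$.*
3. *If $F(\theta+g)+F(\theta-g)\le2F'(\theta)$ for all $\theta$, then the same holds for $\mathcal LF$ and $\mathcal LF'$.*
4. *For all $\theta$,*
$$1+\beta\,\nabla^2\mathcal LF(\theta)[g,g]\le\exp\big(\beta\,[\mathcal LF(\theta+g)+\mathcal LF(\theta-g)-2\mathcal LF(\theta)]\big).$$

*Proof.* **Part 1.** The upper bound is the Fenchel–Young inequality. For the lower bound, choose $x_*\in V$ with $\langle\theta,x_*\rangle=h(\theta)$. The set $(1-\delta)x_*+\delta V$ lies in $V$, has relative volume $\delta^d$, and has centroid $(1-\delta)x_*$. Restrict the integral to this set, use $F^*\le0$, and apply Jensen's inequality.

**Part 2.** This follows from $F^*-\lambda\le(F')^*\le F^*$.

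**Part 3.** Let $x,y\in V$ and $z=(x+y)/2$. For every $\zeta$,
$$\begin{aligned}\langle\zeta,z\rangle-F'(\zeta)&\le\tfrac12[\langle\zeta,x\rangle-F(\zeta+g)]+\tfrac12[\langle\zeta,y\rangle-F(\zeta-g)]\\&\le\tfrac12[F^*(x)-\langle g,x\rangle]+\tfrac12[F^*(y)+\langle g,y\rangle].\end{aligned}$$
Taking the supremum over $\zeta$ and rearranging,
$$\langle\theta,z\rangle-(F')^*(z)\ge\tfrac12[\langle\theta+g,x\rangle-F^*(x)]+\tfrac12[\langle\theta-g,y\rangle-F^*(y)].$$
The Prékopa–Leindler inequality states that non-negative integrable functions with $f(\frac{x+y}2)\ge\sqrt{f_1(x)f_2(y)}$ for all $x,y$ satisfy $\int f\ge(\int f_1\int f_2)^{1/2}$. Apply it to the three integrands, extended by zero outside $V$.

**Part 4.** Let $X,X'$ be independent with law $\nu_\theta$, and put $Y=\beta\langle g,X-X'\rangle$. The right-hand side equals $\mathbb Ee^Y$. Since $Y$ is symmetric,
$$\mathbb Ee^Y=\mathbb E\cosh Y\ge1+\tfrac12\mathbb EY^2=1+\beta^2\,\mathrm{Var}\langle g,X\rangle.$$
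This is the left-hand side. $\square$

We apply the lemma after averaging in time, which bounds the increase of the value function in one round.

**Proposition 3.3.** *Fix an integer $w\ge1$ and $\delta\in(0,1)$. Put $\lambda=A_w/w$, $\beta=\delta/\lambda$ and $\kappa=(e^{2\delta}-1)/(2\delta)$. For $k\ge0$, define*
$$\bar U_k=\frac1w\sum_{j=0}^{w-1}U_{k+j},\qquad W_k=\mathcal L\bar U_k.$$
*Then, pointwise on $\mathbb R^d$ and for all $g\in G$,*
$$W_0\ge(1-\delta)h-\frac{d\lambda}\delta\log\frac1\delta,\qquad W_k(0)\le A_{k+w},\tag{4}$$
$$0\le W_{k+1}-W_k\le\lambda,\qquad\tfrac12\nabla^2W_k[g,g]\le\kappa\,(W_{k+1}-W_k).\tag{5}$$

*Proof.* By (2), we have $\bar U_k\in\mathcal C$ and
$$\bar U_{k+1}-\bar U_k=\frac{U_{k+w}-U_k}w\in[0,\lambda],\qquad\bar U_k(\theta+g)+\bar U_k(\theta-g)\le2\bar U_{k+1}(\theta).$$
Parts 1 and 2 of Lemma 3.2 give (4) and the first half of (5). Write $\Delta=W_{k+1}(\theta)-W_k(\theta)$, so that $\beta\Delta\in[0,\delta]$. Parts 3 and 4, followed by the convexity of the exponential, give
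$$\beta\,\nabla^2W_k(\theta)[g,g]\le e^{2\beta\Delta}-1\le2\kappa\beta\Delta.\qquad\square$$

### 3.3 Proof of Theorem 3.1

Take $w=d$ and $\delta=1/2$ in Proposition 3.3. With $H=2(e-1)A_d/d$, we obtain
$$W_0\ge\tfrac12h-(2\log2)A_d,\qquad W_0(0)\le A_d,\qquad\nabla^2W_0[g,g]\le H\|g\|_\star^2.\tag{6}$$
The conjugate of a convex function that is $H$-smooth in $\|\cdot\|_\star$ is $(1/H)$-strongly-convex in $\|\cdot\|$ [17]. By (6), $W_0^*\ge-A_d$ everywhere, and $W_0^*\le(2\log2)A_d$ on $V/2$. Hence
$$\psi(x)=4H\big(W_0^*(x/2)+A_d\big)$$
is 1-strongly-convex on $V$ and satisfies
$$0\le\psi\le8(e-1)(1+2\log2)A_d^2/d\le33A_d^2/d.$$
It is also differentiable on $V$, since $W_0$ is strictly convex and $V/2$ lies in the interior of $V$.

By (3), $R_T\le11.5\sqrt{T/d}\,A_d$ for all $T$. For $T\ge d$, Lemma 2.1 gives $\sqrt{T/d}\,A_d\le2A_T$. All the claims follow from these two bounds and (1). $\square$

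The bounds (6) also have a consequence for normed spaces, proved in Appendix B.

**Corollary 3.4.** *Let $V$ be the unit ball of a norm on $\mathbb R^d$. Let $C_2$ be the least constant such that*
$$\mathbb E\Big\|\sum_t\epsilon_tg_t\Big\|_\star^2\le C_2^2\sum_t\mathbb E\|g_t\|_\star^2$$
*for all predictable sequences in $\mathbb R^d$ of any finite length. Then $C_2\asymp A_d/\sqrt d$.*

## 4 The leading constant

Theorem 3.1 loses a universal factor. The next result shows that this loss disappears once $T$ is a large multiple of $d$.

**Theorem 4.1.** *For every convex body $V\subset\mathbb R^d$ and every norm, the limit $\rho=\lim_T\mathcal V_T/\sqrt T$ exists, and for all $T\ge1$,*
$$\Big(1-8(d/T)^{1/3}\Big)\rho\sqrt T\le A_T\le\mathcal V_T\le B_T\le\big(1+4T^{-1/3}\big)\rho\sqrt T.$$

*Proof.* Define $\rho=\limsup_NB_N/\sqrt N$. It suffices to prove the two outer inequalities for this $\rho$, since they imply convergence. Theorem 3.1 and (1) show that $\rho$ is finite. Lemma 2.1 gives $A_S\le2\rho\sqrt S$ for every $S$.

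The upper bound comes from embedding a short game in a long one, and is proved in Appendix C. We prove the lower bound here.

Let $\delta=(d/T)^{1/3}$. We may assume that $\delta\le1/8$. Apply Proposition 3.3 with $w=\lceil\delta T\rceil$. Since $\delta T\ge1$, we have $w\le2\delta T$. For large $N$, put
$$m=T-w,\qquad q=m/N,\qquad s=\sqrt{q/\kappa}.$$

Let $M$ be admissible. The third derivatives of $W_k$ are $\beta^2$ times third central moments of measures on $V$, so they are bounded uniformly in $k$ and $\theta$. Since $\nabla^2W_k$ is positive semi-definite, centring $g_t$ can only decrease $\mathbb E_{t-1}\nabla^2W_k[g_t,g_t]$. Taylor's formula and (5) therefore give
$$\mathbb E_{t-1}W_k(sM_t)\le(1-q)W_k(sM_{t-1})+qW_{k+1}(sM_{t-1})+cs^3,$$
where $c$ does not depend on $k$, $t$, $N$ or $M$.

Iterate this inequality from $(t,k)=(N,0)$. If $J\sim\mathrm{Binomial}(N,q)$, then
$$\mathbb EW_0(sM_N)\le\mathbb EW_J(0)+cNs^3.$$
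The variable $J$ has mean $m$ and variance at most $T$. By (4) and (5),
$$\mathbb EW_J(0)\le W_m(0)+\lambda\,\mathbb E|J-m|\le A_T+\lambda\sqrt T.$$
Now use the lower bound on $W_0$ in (4), take the supremum over $M$, and take the upper limit as $N\to\infty$. Since $Ns^3\to0$,
$$(1-\delta)\rho\sqrt{m/\kappa}\le A_T+\lambda\sqrt T+\frac{d\lambda}\delta\log\frac1\delta.$$

We have $m\ge(1-2\delta)T$ and $\kappa\le e^{2\delta}$, so the left-hand side is at least $(1-4\delta)\rho\sqrt T$. We also have $\lambda\le2\rho/\sqrt{\delta T}$ and $\delta^3T=d\ge1$. Thus
$$\lambda\sqrt T\le2\delta\rho\sqrt T,\qquad\frac{d\lambda}\delta\log\frac1\delta\le2\rho\sqrt T\,\delta^{3/2}\log\frac1\delta\le2\delta\rho\sqrt T.$$
Combining these bounds gives $A_T\ge(1-8\delta)\rho\sqrt T$. $\square$

## 5 All possible regret curves

We now turn to the first $d$ rounds. Lemma 2.1 and Theorem 3.1 restrict the ratio $\mathcal V_T^2/T$. We show that, up to constants, there are no other restrictions.

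**Definition 5.1.** A *$d$-profile* is a function $a:\{1,2,\dots\}\to[1,\infty)$ with $a(1)=1$ such that:

- $a(T)$ is non-decreasing and $a(T)/T$ is non-increasing;
- $a(T)=a(d)$ for all $T\ge d$.

It is *$K$-submultiplicative* if $a(ST)\le Ka(S)a(T)$ for all $S$ and $T$.

**Theorem 5.2.**

1. *For every norm on $\mathbb R^d$ and every convex body of diameter 2, there is a $d$-profile $a$ with $\mathcal V_T\asymp\sqrt{Ta(T)}$ for all $T$. If the body is the unit ball of the norm, then $a$ is $K_0$-submultiplicative for a universal constant $K_0$.*
2. *For every $d$-profile $a$, there is a sign- and permutation-invariant norm $\|\cdot\|_{(a)}$ on $\mathbb R^d$ whose unit ball has $\ell_\infty$-diameter 2 and has the following properties. For losses that are 1-Lipschitz in $\ell_\infty$,*
$$\tfrac13\sqrt{Ta(T)}\le\mathcal V_T\le2\sqrt{Ta(T)}\quad\text{for all }T.$$
*If $a$ is $K$-submultiplicative, then for losses that are 1-Lipschitz in $\|\cdot\|_{(a)}$,*
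$$\tfrac13\sqrt{Ta(T)}\le\mathcal V_T\le8\sqrt{KTa(T)}\quad\text{for all }T.$$

The proof is in Appendix D. The norms are ordered weighted $\ell_2$-norms, also known as Lorentz norms.

The $\ell_p$-ball has profile $\min(T,d)^{1-2/p}$, so its rate improves once and stays there. The next corollary shows that a rate can also deteriorate, and can do so repeatedly.

**Corollary 5.3.** *Let $k\ge2$ and $m\ge1$ be integers, and let $d=k^{2m}$. There is a norm on $\mathbb R^d$ such that OCO on its unit ball, with losses 1-Lipschitz in that norm, satisfies for $0\le j<m$*
$$\mathcal V_T\asymp\begin{cases}k^{-j/2}\,T,&k^{2j}\le T\le k^{2j+1},\\ k^{(j+1)/2}\sqrt T,&k^{2j+1}\le T\le k^{2j+2}.\end{cases}$$

*Proof.* Let $E=\bigcup_{j\ge0}[2j,2j+1]$, and let $f(u)$ be the length of $E\cap[0,u]$. No interval of length $u$ contains more of $E$ than $[0,u]$ does, so $f$ is subadditive. It is also non-decreasing and 1-Lipschitz. Hence $a(T)=k^{f(\log_k\min(T,d))}$ is a 1-submultiplicative $d$-profile, and Theorem 5.2 applies. $\square$

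## 6 Conclusion

The low-dimensional regime observed on $\ell_p$-balls is present in every geometry. From time $d$ onwards, the optimal regret grows like $\sqrt T$, and changing the regulariser can gain at most a constant factor. Before time $d$, the regret can follow any curve allowed by Theorem 5.2.

Two questions remain. We do not claim that the exponent $1/3$ in Theorem 4.1 is optimal. Also, our regulariser is defined through the first $d$ value functions, and we give no efficient way to compute it. Related computational obstacles are discussed in [2].

## A Proofs for Section 2

We prove the three parts of Lemma 2.1.

**Part 1.** By (2), $A_T\le\lceil T/S\rceil A_S$, which gives the upper bound.

For the lower bound, form $S$ blocks of $n=\lfloor T/S\rfloor\ge T/(2S)$ signs. Let $Z_j$ be the sum over block $j$. Let $\sigma_j$ be its sign, with ties broken by the first sign of the block. By symmetry, $\sigma_j$ is uniform and independent of $|Z_j|$.

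Given a predictable sequence of length $S$, use $g_j(\sigma_1,\dots,\sigma_{j-1})$ throughout block $j$, and use $0$ in any remaining rounds. Jensen's inequality conditional on $\sigma$ gives
$$\mathbb E\,h\Big(\sum_jZ_jg_j\Big)\ge\mathbb E|Z_1|\cdot\mathbb E\,h\Big(\sum_j\sigma_jg_j\Big).$$
Khintchine's inequality $\mathbb E|Z_1|\ge\sqrt{n/2}$ concludes the argument.

**Part 2.** Split the stopped martingale into blocks of $N$ steps. Conditionally on the past, the block starting at time $jN$ is admissible, and it vanishes unless $\tau>jN$. By subadditivity of $h$,
$$\mathbb E\,h(M_\tau)\le B_N\sum_{j\ge0}\mathbb P(\tau>jN)=B_N\,\mathbb E\lceil\tau/N\rceil.$$

**Part 3.** This is a version of the submultiplicativity argument in [4]. Here $h=\|\cdot\|_\star$ and $A_S\ge A_1=1$. Let $M_t=\sum_{i\le t}\epsilon_ig_i$, with $g_i=0$ for $i>ST$. Put $\tau_0=0$, and let $\tau_{j+1}$ be the first $t>\tau_j$ such that
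$$t=\tau_j+S\quad\text{or}\quad\|M_t-M_{\tau_j}\|_\star>2A_S.$$
The increments $M_{\tau_{j+1}}-M_{\tau_j}$ are martingale differences of norm at most $3A_S$. Their conditional expected norm is at most $A_S$. By Markov's inequality, each block has full length $S$ with conditional probability at least $1/2$.

Let $J$ be the first index with $\tau_J\ge ST$. Then $\frac S2\mathbb EJ\le\mathbb E\tau_J\le2ST$, so $\mathbb E\lceil J/T\rceil\le5$. Apply part 2 to the admissible martingale $(M_{\tau_j}/(3A_S))_j$ and use (1):
$$\mathbb E\|M_{ST}\|_\star\le3A_S\cdot5B_T\le30A_SA_T.\qquad\square$$

## B Proof of Corollary 3.4

The bound $A_d\le C_2\sqrt d$ is immediate. For the converse, let $M_t=\sum_{i\le t}\epsilon_ig_i$ have final value $M$, and put $Z^2=\sum_t\|g_t\|_\star^2$. By (6), for every $s>0$,
$$\frac s2\,\mathbb E\|M\|_\star-(2\log2)A_d\le\mathbb EW_0(sM)\le A_d+\frac{Hs^2}2\,\mathbb EZ^2.$$
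Optimising over $s$ gives
$$\mathbb E\|M\|_\star\le\alpha\,(\mathbb EZ^2)^{1/2},\qquad\alpha=9A_d/\sqrt d.\tag{7}$$
Note that $\alpha\ge1$ by Lemma 2.1.

We pass to second moments by Burkholder's method [18]. Put $\gamma=1/(16\alpha)$ and $M^\#=\max_t\|M_t\|_\star$. For $u>0$, keep only those increments $t$ for which
$$u<\max_{i<t}\|M_i\|_\star\le2u\quad\text{and}\quad\sum_{i\le t}\|g_i\|_\star^2\le\gamma^2u^2.$$
This selection is predictable. On the event $\{M^\#>2u,\ Z\le\gamma u\}$, the kept increments have a sum of norm at least $(1-\gamma)u\ge u/2$.

Apply (7) to the kept increments, conditionally on the history up to the first passage above $u$. Markov's inequality gives
$$\mathbb P(M^\#>2u,\ Z\le\gamma u)\le2\alpha\gamma\,\mathbb P(M^\#>u)=\tfrac18\mathbb P(M^\#>u).$$
Integrating against $2u\,du$ yields $\frac14\mathbb E(M^\#)^2\le\frac18\mathbb E(M^\#)^2+\gamma^{-2}\mathbb EZ^2$. Hence $C_2\le16\sqrt8\,\alpha$. $\square$

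## C Proof of the upper bound in Theorem 4.1

The embedding is a discrete version of Walsh's diffusion [19]. Let $M_T=\sum_{t\le T}(g_t-\bar g_t)$ be admissible, where $\bar g_t=\mathbb E_{t-1}g_t$. Fix an integer $n\ge1$. We build an admissible martingale $\widetilde M$ in $T$ stages.

Stage $t$ uses an independent simple random walk, started at $0$, reflected at $0$, and stopped on reaching $n$.

- Whenever the walk leaves $0$, draw a fresh outcome for round $t$ from its conditional law given the outcomes retained in earlier stages. If the corresponding vector is $g$, then $\widetilde M$ moves by $g-\bar g_t$.
- At each later step $\pm1$ of the same excursion, $\widetilde M$ moves by $\pm g$.
- When the walk reaches $n$, retain the last outcome drawn, call its vector $g_t$, and end the stage.

Each move is a conditionally centred $G$-valued variable, so $\widetilde M$ is admissible. An excursion returning to $0$ contributes $-\bar g_t$, and the final excursion contributes $ng_t-\bar g_t$. Let $L_t$ be the number of excursions in stage $t$, and let $\tau$ be the total duration. Then
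$$\widetilde M_\tau=\sum_{t\le T}(ng_t-L_t\bar g_t).$$
The retained outcomes have their original law and are independent of the walks. Each excursion reaches $n$ with probability $1/n$, so $\mathbb EL_t=n$. Jensen's inequality conditional on the retained outcomes gives
$$\mathbb E\,h(\widetilde M_\tau)\ge n\,\mathbb E\,h(M_T).$$

The duration of a stage is distributed as the exit time of a simple random walk from $(-n,n)$. It has mean $n^2$ and variance $\frac23n^2(n^2-1)\le n^4$. Put $u=T^{-1/3}$ and $N=\lceil(1+u)n^2T\rceil$. Since $jN-n^2T\ge jun^2T$ for $j\ge1$, Chebyshev's inequality gives
$$\mathbb E\lceil\tau/N\rceil=1+\sum_{j\ge1}\mathbb P(\tau>jN)\le1+\sum_{j\ge1}\frac1{j^2u^2T}\le1+2u.$$
By Lemma 2.1, $nB_T\le(1+2u)B_N$. Dividing by $n$ and letting $n\to\infty$,
$$B_T\le(1+2u)\sqrt{1+u}\;\rho\sqrt T\le(1+4u)\rho\sqrt T.\qquad\square$$

## D Proof of Theorem 5.2

### D.1 Every regret curve has a profile

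Put $b(T)=A_T^2/T$, so that $b(1)=1$. Define
$$\tilde a(T)=\min_{1\le S\le d}\ b(S)\max\Big\{1,\frac{\min(T,d)}S\Big\}.$$
This function is non-decreasing and constant from $d$ onwards, and $\tilde a(T)/T$ is non-increasing. Part 1 of Lemma 2.1 gives $b(T)/4\le\tilde a(T)\le b(T)$ for $T\le d$. Theorem 3.1 and (1) give $b(T)\asymp b(d)$ for $T\ge d$.

Thus $a=\tilde a/\tilde a(1)$ is a $d$-profile with $a\asymp b$, and (1) gives $\mathcal V_T\asymp\sqrt{Ta(T)}$. For a unit ball, part 3 of Lemma 2.1 gives $b(ST)\le900\,b(S)b(T)$. Hence $a$ is submultiplicative with a universal constant.

### D.2 Construction of the norm and lower bound

Let $a$ be a $d$-profile and put $f(r)=r/a(r)$. Let $\Lambda$ be the least concave majorant on $[0,d]$ of the points $(0,0)$ and $(r,f(r))$ for $r=1,\dots,d$. Since $f$ is non-decreasing and $f(r)/r$ is non-increasing, we have $f(r')\le f(r)(1+r'/r)$. Therefore
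$$f(r)\le\Lambda(r)\le2f(r)\qquad(r=1,\dots,d).$$
Also $\Lambda(1)=1$, because $f(r)\le r$. The function $\Lambda$ is non-decreasing and piecewise linear with integer knots, so
$$\Lambda(r)=\sum_{s=1}^d\mu_s\min(r,s),\qquad\mu_s\ge0,\quad\sum_s\mu_s=1.$$

Let $Q_s(x)$ be the sum of the $s$ largest numbers $x_i^2$, padding with zeros when $s>d$. Define
$$\|x\|_{(a)}^2=\sum_{s=1}^d\mu_sQ_s(x),$$
and let $V$ be the unit ball of this norm. The norm dominates $\|\cdot\|_\infty$ and satisfies $\|e_i\|_{(a)}=1$. Thus $V$ has $\ell_\infty$-diameter 2, and the vectors $\pm e_i$ are allowed sub-gradients in both problems.

For $T\le d$, take $g_t=e_t$. The vector $\sum_{t\le T}\epsilon_te_t$ has squared norm $\Lambda(T)$, so
$$A_T\ge T/\sqrt{\Lambda(T)}\ge\sqrt{Ta(T)/2}.$$
For $T>d$, Lemma 2.1 gives $A_T\ge\sqrt{Ta(T)/8}$. This proves both lower bounds.

### D.3 Upper bound for $\ell_\infty$-Lipschitz losses

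Here $G$ is the $\ell_1$-ball. By convexity, the maximum in (2) is attained at a signed basis vector. It therefore suffices to consider martingales $M_T$ with at most $r=\min(T,d)$ non-zero coordinates and with $\mathbb E\|M_T\|_2^2=T$.

Since $Q_s\ge\frac{\min(r,s)}rQ_r$, we have
$$\|x\|_{(a)}^2\ge\frac{\Lambda(r)}rQ_r(x)\ge\frac{Q_r(x)}{a(T)}.$$
By Cauchy–Schwarz, $h(M_T)\le\sqrt{a(T)}\,\|M_T\|_2$. Hence $\mathcal V_T\le2A_T\le2\sqrt{Ta(T)}$.

### D.4 Upper bound for $\|\cdot\|_{(a)}$-Lipschitz losses

Fix $T$. We run FTRL with
$$\psi=\sum_s\mu_sQ_{sT},\qquad D=4Ka(T),\qquad\eta_t=\eta=\sqrt{D/T}.$$

**Range of $\psi$.** We claim that $\psi(x)\le D\|x\|_{(a)}^2$. Both sides are linear in the decreasing rearrangement of $(x_i^2)$, so it suffices to check indicator vectors of $r\le d$ coordinates. For these, the claim reads $T\Lambda(r/T)\le D\Lambda(r)$.

If $r\le T$, the left-hand side is $r\le a(T)\Lambda(r)$, which suffices since $K\ge1$. If $r>T$, put $j=\lceil r/T\rceil\le2r/T$. Then $a(r)\le a(jT)\le Ka(j)a(T)$, and so
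$$T\Lambda(r/T)\le\frac{2Tj}{a(j)}\le\frac{4Ka(T)\,r}{a(r)}\le D\Lambda(r).$$

**Approximate strong convexity.** Let $I$ consist of the $s$ largest coordinates of $y$ and the $s(T-1)$ largest coordinates of $x$, in absolute value. Since $|I|\le sT$,
$$\frac{Q_{sT}(x+y)+Q_{sT}(x-y)}2\ge\sum_{i\in I}(x_i^2+y_i^2)\ge\Big(1-\frac1T\Big)Q_{sT}(x)+Q_s(y).$$
Summing with weights $\mu_s$ gives, for $x\in V$,
$$\frac{\psi(x+y)+\psi(x-y)}2\ge\psi(x)+\|y\|_{(a)}^2-\frac DT.\tag{8}$$

**Regret.** Let $F_t(x)=\psi(x)+\eta\sum_{i<t}\langle g_i,x\rangle$. For $z\in V$, apply (8) at the midpoint of $x_t$ and $z$, and use the optimality of $x_t$:
$$F_t(z)-F_t(x_t)\ge\tfrac12\|z-x_t\|_{(a)}^2-2D/T.$$
Add this inequality for $F_t$ at $z=x_{t+1}$ to the one for $F_{t+1}$ at $z=x_t$. With $u_t=\|x_t-x_{t+1}\|_{(a)}$, we get $u_t^2\le\eta u_t+4D/T$. Hence $u_t\le\eta+2\sqrt{D/T}$. The standard be-the-leader inequality now gives
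$$R_T\le\frac D\eta+\sum_{t\le T}\langle g_t,x_t-x_{t+1}\rangle\le4\sqrt{DT}=8\sqrt{KTa(T)}.\qquad\square$$
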